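\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mix}{\textnormal{\textsc{mix}}}
\newcommand{\lin}{\textnormal{\textsc{lin}}}
\newcommand{\geo}{\textnormal{\textsc{geo}}}
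\newcommand{\rt}{\textnormal{\textsc{root}}}
\newcommand{\best}{\textnormal{\textsc{best}}}
\DeclareMathOperator*{\Lim}{Lim}

\title{Nice Mixtures -- Uniqueness and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mattern introduced nice mixtures to analyze linear and geometric (PAQ) mixing under Online Gradient Descent with a fixed step size. We ask which other mixtures are nice, and which one is the nicest. Suppose that a mixture scores each letter separately, divides by the total score and can reproduce each of $m\geq3$ models. We show that its code length is convex in the weights, on all alphabets, only if it is the linear or the geometric mixture. Still, neither of the two is optimal. We construct a nice mixture which averages square roots of code lengths. For model probabilities of at least $2^{-B}$ it lowers the penalty term of Mattern's bound from $1.4\,mB^2$ to $8\,mB$. This is optimal among nice mixtures that can reproduce each model, including the leading constant as $B\to\infty$. For a binary alphabet we find the exact optimum, and we show that the gain of a factor $B$ occurs in actual worst-case code lengths, however the step size is chosen.
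\end{abstract}

\section{Introduction}

\paragraph{Background.}
A compressor of the PAQ family runs $m$ models and merges their predictions into one distribution, which drives an arithmetic coder. The merging rule, or \emph{mixture}, has weights that are trained by Online Gradient Descent (OGD) with a fixed step size. Mattern \cite{mattern13} gave code length bounds for this scheme whenever the mixture is \emph{nice}: the code length $\ell$ is convex in the weights and satisfies $|\nabla\ell|^2\leq a\ell$. The penalty term of these bounds is proportional to $a|\W|^2$, where $|\W|$ is the diameter of the weight space. He gave two examples. If all model probabilities are at least $2^{-B}$, then his value of $a|\W|^2$ has order $m4^B/B$ for the linear mixture and $mB^2$ for the geometric mixture. So the choice of the mixture matters a great deal. What else is there to choose from, and how small can $a|\W|^2$ be?

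\paragraph{Previous Work.}
Both mixtures were derived from divergence minimization in \cite{mattern12}, and their analysis builds on techniques from online regression \cite{cb99,hkw99}. They are studied further in \cite{mattern16}, and the geometric mixture is the building block of Gated Linear Networks \cite{gln}. Other work keeps the mixture and replaces the weight update. Examples are switching \cite{cts} and Soft-Bayes \cite{softbayes} for linear mixtures, and mirror descent for geometric mixtures of calibrated models \cite{nr22}. Such updates can have much smaller penalties than OGD, and our lower bounds do not concern them. We keep the update and vary the mixture. To our knowledge, $O(mB^2)$ is the best value of $a|\W|^2$ established so far, and no lower bound was known.

In statistics mixtures are called opinion pools. The linear pool is characterized by its behavior under marginalization \cite{aw80,mcconway} and the geometric pool by its behavior under Bayesian updating \cite{genest,gms}; see \cite{koliander} for a survey, which also covers the power means between the two. Our local mixtures have the form considered in \cite{genest,gms}, with the weights as an additional argument. We know of no earlier characterization by convexity in the weights. Closest to our construction are the quasi-arithmetic pools of Neyman and Roughgarden \cite{nr21}. They attach a pool to a proper scoring rule and prove that \emph{this} score is concave in the weights. For code length their construction gives the geometric mixture. Our mixture has the form of such a pool for a different scoring rule, so their theorem does not give convexity of its code length. Its binary variant is a generalized linear pool \cite{gr13} with a particular link function.

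\paragraph{Our Contribution.}
Throughout we consider \emph{faithful} mixtures, which can reproduce every single model. In Section~\ref{sec:unique} we show that for $m\geq3$ the linear and the geometric mixture are the only faithful mixtures with convex code length that score letters separately and normalize by division. Apart from continuity we assume nothing about the score function. Thus one property singles out both classical pools at once. In Section~\ref{sec:root} we normalize by a shift instead and obtain the \emph{root mixture}, which has $a|\W|^2=8mB$ on every alphabet, and a binary variant with a smaller constant. In Section~\ref{sec:lower} we prove that the former is asymptotically optimal and the latter is exactly optimal. We also prove matching lower bounds on the code length of OGD itself. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}

\paragraph{Notation.}
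We mostly follow \cite{mattern13}. The alphabet is $\X=\{1,\dots,N\}$ with $N\geq2$, and there are $m\geq2$ models. The set $\cP_+$ consists of the positive distributions on $\X$, and $\cP_\eps$ of those with all probabilities at least $\eps=2^{-B}$. A probability matrix $\mat P$ has rows $p_1,\dots,p_m\in\cP_+$ and columns $\vec p(x)=(p_i(x))_{1\leq i\leq m}$. Thus its columns are positive vectors which sum to the all-ones vector $\vec 1$. We write $\cS\subset\RR^m$ for the unit simplex, $\vec e_i$ for its vertices and $\cS^\circ$ for its relative interior. The Euclidean norm is $|\vec r|$, the largest entry of $\vec r$ is $\max\vec r$, and $|\W|$ is the diameter of $\W$. Inequalities between vectors hold entrywise. The logarithm ``$\log$'' has base two, and $\ell(x,p):=-\log p(x)$. Finally,
\[
 \bar m:=4\lfloor m/2\rfloor\lceil m/2\rceil/m,
\]
which is $m$ for even $m$ and $m-1/m$ for odd $m$.

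\paragraph{The Setting.}
A mixture maps a probability matrix $\mat P$ and a weight vector $\vec w\in\W$ to a distribution $\mix(\vec w,\mat P)\in\cP_+$, whose value at $x$ is $\mix(x;\vec w,\mat P)$. Here $\W$ is a non-empty compact convex subset of a Euclidean space of any dimension. The linear and the geometric mixture have $\W=\cS$ and
\[
 \lin(x;\vec w,\mat P)=\vec w\T\vec p(x),\qquad
 \geo(x;\vec w,\mat P)=\frac{G_{\vec p(x)}(\vec w)}{\sum_yG_{\vec p(y)}(\vec w)},\quad\text{where } G_{\vec r}(\vec w):=\prod_{i=1}^m r_i^{w_i}.
\]
An input consists of letters $x_1,\dots,x_n$ and matrices $\mat P_1,\dots,\mat P_n$ over $\cP_\eps$. OGD with step size $\alpha>0$ starts at some $\vec w_1\in\W$. In step $k$ it spends $\ell_k(\vec w_k)$ bits, where $\ell_k(\vec w):=\ell(x_k,\mix(\vec w,\mat P_k))$, and lets $\vec w_{k+1}$ be the point of $\W$ closest to $\vec w_k-\alpha\nabla\ell_k(\vec w_k)$. We denote its total code length by $L_\alpha(\mix)$. For the steps $k,\dots,l$ let $\ell^*(k,l,\mix)$ be the code length of the best fixed weight vector and $\ell^*(k,l,\best)$ that of the best single model.

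\begin{definition}
A mixture is
\begin{enumerate}
\item \emph{convex} if $\ell(x,\mix(\vec w,\mat P))$ is convex in $\vec w$ for all $x$ and $\mat P$,
\item \emph{$a$-nice} if in addition this function $\ell$ is differentiable and satisfies $|\nabla\ell|^2\leq a\ell$ on $\W$ for all $x$ and all $\mat P$ over $\cP_\eps$,
\item \emph{faithful} if there are $\vec v_1,\dots,\vec v_m\in\W$ with $\mix(\vec v_i,\mat P)=p_i$ for all $i$ and $\mat P$. It is \emph{faithful on $\cS$} if $\W=\cS$ and $\vec v_i=\vec e_i$.
\end{enumerate}
\end{definition}

\begin{theorem}[{\cite[Theorem 3.7]{mattern13}}]\label{thm:mattern}
Let $\mix$ be $a$-nice, $b>1$ and $\alpha=2(1-1/b)/a$. For every $\vec w_1\in\W$, every input and all integers $1=t_1<\dots<t_{s+1}=n+1$,
\[
 L_\alpha(\mix)\leq b\sum_{j=1}^s\ell^*(t_j,t_{j+1}-1,\mix)+\frac{b^2}{4(b-1)}\cdot a|\W|^2\cdot s .
\]
\end{theorem}

In \cite{mattern13} the gradient condition is stated over $\cP_+$. The proof needs it only for the matrices of the input, and it is applied there over $\cP_\eps$, as here. The product $a|\W|^2$ does not change when we rescale the weights. Faithfulness excludes trivial mixtures, which ignore the models, and it guarantees $\ell^*(k,l,\mix)\leq\ell^*(k,l,\best)$.

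\begin{observation}\label{obs:agree}
Let $\mix$ be faithful and convex, and suppose that $p_i=p$ for all $i$ in a set $\A$. On the convex hull of $\{\vec v_i\mid i\in\A\}$ convexity gives $\mix(x;\vec w,\mat P)\geq p(x)$ for all $x$. Hence $\mix(\vec w,\mat P)=p$ there.
\end{observation}

\section{Uniqueness of Linear and Geometric Mixtures}\label{sec:unique}

\paragraph{Local Mixtures.}
The obvious way to design a mixture is to combine the probabilities of each letter by some kind of mean and to normalize the results.

\begin{definition}
A \emph{local mixture} is given by a continuous function $F\colon\cS\times(0,1)^m\to(0,\infty)$. With $F_{\vec p}(\vec w):=F(\vec w,\vec p)$ it is defined on every finite alphabet by
\[
 \mix(x;\vec w,\mat P):=F_{\vec p(x)}(\vec w)/Z(\vec w),\qquad Z:=\sum_{y\in\X}F_{\vec p(y)} .
\]
\end{definition}

This covers all weighted power means and all weighted quasi-arithmetic means. The mixtures $\lin$ and $\geo$ are local and faithful on $\cS$, and they are convex \cite{mattern12}. There are no others.

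\begin{theorem}\label{thm:unique}
Let $m\geq3$. A local mixture which is faithful on $\cS$ and convex, for every alphabet, is $\lin$ or $\geo$.
\end{theorem}

We fix such a mixture and prepare the proof by four lemmas. The idea is to split a letter into many improbable ones. We first determine the scores of these letters and then use them to probe the scores of all others. Gradients in this section are taken within the affine hull of $\cS$. We often use that a positive affine function is log-convex only if it is constant.

\begin{lemma}\label{lem:norm}
After dividing $F$ by a continuous function of $\vec w$, the following holds. If some column of $\mat P$ is a multiple of $\vec 1$, then $Z$ is log-convex and $Z\leq1$. Moreover $F_{c\vec 1}=c$, $F_{\vec p}(\vec e_i)=p_i$ and $F_{\vec p}\leq\max\vec p/(1-\max\vec p)$.
\end{lemma}
\begin{proof}
Let all models equal $(c,c',1-c-c')$. Observation~\ref{obs:agree} gives $F_{c\vec 1}/c=F_{c'\vec 1}/c'$ whenever $c+c'<1$. So this quotient does not depend on $c$, and we divide $F$ by it. Now a letter with column $c\vec 1$ has mixture probability $c/Z$. Thus $Z$ is log-convex and $Z(\vec e_i)=1$, which implies $Z\leq1$.

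If $k\vec p<\vec 1$, then for small $c$ we can form a matrix from $k$ copies of $\vec p$ and the columns $c\vec 1$ and $(1-c)\vec 1-k\vec p$. Faithfulness gives $F_{\vec p}(\vec e_i)=p_i$, and $Z\leq1$ gives $F_{\vec p}\leq1/k$. The largest admissible $k$ is at least $1/\max\vec p-1$.
\end{proof}

From now on $F$ is normalized in this way. Let $\Lim$ denote the limit along a fixed non-principal ultrafilter on the positive integers. It exists for all bounded sequences, extends the ordinary limit, and respects continuous operations and weak inequalities. For $\vec r\in(0,\infty)^m$ and $\vec w\in\cS$ we set
\[
 \Phi_{\vec r}(\vec w):=\Lim_k\, kF_{\vec r/k}(\vec w).
\]

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item $\Phi_{\vec r}$ is log-concave, $\Phi_{\vec r}(\vec e_i)=r_i$ and $G_{\vec r}\leq\Phi_{\vec r}\leq\max\vec r$.
\item Let $\vec p+\sum_{j=1}^Jt_j\vec r_j=\vec 1$, where $J\geq1$, the $t_j$ and $\vec r_j$ are positive, and $\vec p$ is either positive or $\vec 0$. Let $Z:=F_{\vec p}+\sum_jt_j\Phi_{\vec r_j}$, without the first summand if $\vec p=\vec 0$. Then $Z$ is log-convex, and each summand divided by $Z$ is log-concave. Furthermore $Z\leq1$, and if equality holds at a point of $\cS^\circ$, then it holds on all of $\cS$.
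\end{enumerate}
\end{lemma}
\begin{proof}
1. The values at the vertices and the upper bound follow from Lemma~\ref{lem:norm}. Let $Z_k\leq1$ be the total score of the matrix with columns $\vec r/k$, $\vec 1/2-\vec r/k$ and $\vec 1/2$. By convexity the second letter has mixture probability at least $1/2-\max\vec r/k$. So the probability $1/(2Z_k)$ of the third is at most $1/2+\max\vec r/k$, and $Z_k\to1$. Hence $\Phi_{\vec r}=\Lim_k kF_{\vec r/k}/Z_k$. These functions are log-concave and equal $r_i$ at $\vec e_i$, so they are at least $G_{\vec r}$. Both properties pass to the limit.

2. Take the column $\vec p$, unless it is $\vec 0$, and $\lceil t_jk\rceil-1$ copies of $\vec r_j/k$ for every $j$. What is missing to $\vec 1$ is a positive vector which tends to $\vec 0$. We split it into two positive columns, one of them a multiple of $\vec 1$. By Lemma~\ref{lem:norm} the scores of these two columns tend to $0$, and the total score is log-convex. Its $\Lim$ is $Z$. The mixture probability of the letter with column $\vec p$ is log-concave, and so is the total probability of the copies of $\vec r_j/k$. Their limits are $F_{\vec p}/Z$ and $t_j\Phi_{\vec r_j}/Z$. Finally $Z(\vec e_i)=1$, so $Z\leq1$, and a convex function with an interior maximum is constant.
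\end{proof}

We call a function \emph{quasi-affine} if on every segment it stays between its values at the two ends. The level sets of such a function are convex. The property is preserved by increasing transformations and by pointwise limits.

\begin{lemma}\label{lem:two}
Let $\pi$ map $\cS$ or $\cS^\circ$ to $(0,1)$, and let $\pi$ and $1-\pi$ be log-concave. Then $\pi$ is quasi-affine, and it is differentiable on $\cS^\circ$. If the domain is $\cS$ and $\pi$ takes at least three values at the vertices, then there are $\vec u\in\cS^\circ$ and $j$ with $\pi(\vec u)=\pi(\vec e_j)$ and $\nabla\pi(\vec u)\neq\vec 0$.
\end{lemma}
\begin{proof}
On a segment both $\pi$ and $1-\pi$ are at least the smaller of their end values, so $\pi$ is quasi-affine. At a point of $\cS^\circ$, supporting hyperplanes of $\ln\pi$ and $\ln(1-\pi)$ give a smooth upper and a smooth lower bound on $\pi$, both tight at that point. Hence $\pi$ is differentiable there.

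Let $\pi(\vec e_i)<\pi(\vec e_j)<\pi(\vec e_k)$. Since $\pi(\vec w)\geq\prod_l\pi(\vec e_l)^{w_l}$, we have $\pi>\pi(\vec e_j)$ near $\vec e_k$. In the same way $\pi<\pi(\vec e_j)$ near $\vec e_i$. The intermediate value theorem on $\cS^\circ$ yields $\vec u$. It is not a maximizer of the log-concave function $\pi$, so $\nabla\pi(\vec u)\neq\vec 0$.
\end{proof}

A positive vector is \emph{generic} if it has at least three distinct entries. Generic vectors are dense among the positive ones because $m\geq3$.

\begin{lemma}\label{lem:types}
Every generic $\vec r$ is of \emph{geometric type}, i.e.\ $\Phi_{\vec r}=G_{\vec r}$ on $\cS^\circ$, or of \emph{linear type}, i.e.\ $\Phi_{\vec r}(\vec w)=\vec w\T\vec r$ on $\cS$.
\end{lemma}
\begin{proof}
Let $0<t<1/\max\vec r$, $\vec r':=\vec 1-t\vec r$ and $Z:=t\Phi_{\vec r}+\Phi_{\vec r'}$. We first show that
\begin{equation}\label{eq:claim}
 \vec r\text{ is of geometric type}\quad\text{or}\quad Z=1\text{ on }\cS .
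\end{equation}
Set $f:=\ln\Phi_{\vec r}$, $g:=\ln\Phi_{\vec r'}$ and $\pi:=t\Phi_{\vec r}/Z$. By Lemma~\ref{lem:split} we may apply Lemma~\ref{lem:two} to $\pi$. The functions $\ln Z$ and $-f$ are convex, and their sum $\ln t-\ln\pi$ is differentiable on $\cS^\circ$. Since subdifferentials add, $f$ is differentiable there. Being concave, it is continuously differentiable. The same holds for $g$.

The function $f-g$ is an increasing transformation of $\pi$, hence quasi-affine. On each of its level sets $f$ differs from $\ln Z$ by a constant. So $f$ is both concave and convex on that set, i.e.\ affine, and so is $g$. Next, $f-\ln\Phi_{\vec 1-\tau\vec r}$ is quasi-affine for every small $\tau>0$, and $\Phi_{\vec 1-\tau\vec r}\to1$ as $\tau\to0$ by Lemma~\ref{lem:split}. Thus $f$ is quasi-affine. The same argument applies to $g$.

If a differentiable concave function is affine on a segment in $\cS^\circ$, then its tangent plane at one end also touches it at the other, so the two gradients agree. Consequently, within $\cS^\circ$, the gradient $\nabla f$ is constant on every level set of $f$ and on every level set of $f-g$. Likewise $\nabla g$ is constant on the level sets of $g$ and of $f-g$. There are two cases.

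\emph{Case 1: $\nabla f$ and $\nabla g$ are linearly independent at some $\vec w^0\in\cS^\circ$.} Near any point of independence we can complete $(f,f-g)$ to a coordinate system. Two points of a small coordinate box are joined by a move which fixes $f$, followed by a move which fixes $f-g$. So $\nabla f$ is constant near that point, and by the same argument so is $\nabla g$. The set on which $(\nabla f,\nabla g)$ has the same value as at $\vec w^0$ is therefore open and closed in $\cS^\circ$. Hence $f$ is affine on $\cS^\circ$. From $tG_{\vec r}\leq t\Phi_{\vec r}\leq1-G_{\vec r'}$ we get $f(\vec w)\to\ln r_i$ as $\vec w\to\vec e_i$. So $\vec r$ is of geometric type.

\emph{Case 2: The gradients are dependent everywhere on $\cS^\circ$.} As $\pi(\vec e_i)=tr_i$, Lemma~\ref{lem:two} provides $\vec u$ and $\vec e_j$. On the closed segment between them $f-g$ is constant and $f$ is affine. Since $\nabla(f-g)(\vec u)\neq\vec 0$, the vector $\nabla f(\vec u)$ is a multiple of it, so $f$ has slope $0$ along the segment. Thus $f$, $g$ and $Z$ are constant on the segment. We get $Z(\vec u)=Z(\vec e_j)=1$, and $Z=1$ by Lemma~\ref{lem:split}. This proves \eqref{eq:claim}.

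Now let $\vec r$ not be of geometric type. By \eqref{eq:claim}, for all small $t>0$,
\begin{equation}\label{eq:limit}
 \Phi_{\vec 1-t\vec r}=1-t\Phi_{\vec r},\qquad\text{hence}\qquad\Phi_{\vec r}=\lim_{t\to0}\,-t^{-1}\ln\Phi_{\vec 1-t\vec r}.
\end{equation}
So $\Phi_{\vec r}$ is convex on $\cS$. If all these vectors $\vec 1-t\vec r$ were of geometric type, then on $\cS^\circ$ the limit would be $\vec w\T\vec r$, and we would get $G_{\vec 1-t\vec r}(\vec w)=\vec w\T(\vec 1-t\vec r)$. This contradicts the strict inequality between geometric and arithmetic means. So some $\vec 1-t\vec r$ is not of geometric type. It is generic, and by what we just proved $\Phi_{\vec 1-t\vec r}$ is convex. By \eqref{eq:limit} $\Phi_{\vec r}$ is concave as well. It is therefore affine, with values $r_i$ at the vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
For each $i$ choose generic vectors $\vec r_{i,1},\vec r_{i,2},\dots$ which converge to $\vec e_i$ and all have the same type. Let $\I$ be the set of those $i$ for which the type is linear. For large $k$, any given positive vector $\vec q$ can be written as $\vec q=\sum_it_{i,k}\vec r_{i,k}$ with $t_{i,k}>0$ and $t_{i,k}\to q_i$. Since $G_{\vec r_{i,k}}\to0$ on $\cS^\circ$,
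\begin{equation}\label{eq:fill}
 \sum_{i=1}^mt_{i,k}\Phi_{\vec r_{i,k}}(\vec w)\longrightarrow\sum_{i\in\I}q_iw_i\qquad\text{for }\vec w\in\cS^\circ .
\end{equation}
Take $\vec q=\vec 1$. If $\I$ is not empty, then $\sum_{i\in\I}w_i$ is log-convex by Lemma~\ref{lem:split}, hence constant. So $\I$ contains all indices or none.

\emph{Case 1: $\I=\{1,\dots,m\}$.} The left side of \eqref{eq:fill} now equals $\vec w\T\vec q$. Suppose that a generic $\vec r$ is of geometric type. With $\vec q=\vec 1-t\vec r$ and small $t$, Lemma~\ref{lem:split} shows that $tG_{\vec r}(\vec w)+1-t\vec w\T\vec r$ is log-convex on $\cS^\circ$. The vectors $\vec 1$, $\vec r$ and $\ln\vec r$ are linearly independent, since $\vec r$ is generic and $\ln$ is strictly concave. So there is a direction within $\cS^\circ$ along which $G_{\vec r}$ is constant and $\vec w\T\vec r$ is not. Along it our function is affine and not constant, a contradiction. Hence all generic vectors are of linear type.

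Let $\vec p\in(0,1)^m$ be generic and $\vec q:=\vec 1-\vec p$. We apply Lemma~\ref{lem:split} to $Z=F_{\vec p}+\Phi_{\vec q}$ and Lemma~\ref{lem:two} to $\pi=F_{\vec p}/Z$. On the segment from $\vec u$ to $\vec e_j$ we have $1-\pi=q_j$, that is, $Z(\vec w)=\vec w\T\vec q/q_j$. There $Z$ is affine and log-convex, so $Z(\vec u)=Z(\vec e_j)=1$. It follows that $Z=1$ and $F_{\vec p}(\vec w)=\vec w\T\vec p$ on $\cS$. By continuity this holds for all $\vec p$, and the mixture is $\lin$.

\emph{Case 2: $\I=\emptyset$.} By \eqref{eq:fill} we can fill up any positive remainder with summands that tend to $0$ on $\cS^\circ$. So on $\cS^\circ$ the log-convexity and log-concavity statements of Lemma~\ref{lem:split}, Item~2, remain true if $\vec p+\sum_jt_j\vec r_j<\vec 1$. In particular every $\Phi_{\vec r}$ is log-convex on $\cS^\circ$, so all generic vectors are of geometric type.

Let $\vec p\in(0,1)^m$, let $\vec r$ be generic and let $t$ be small. Then Lemma~\ref{lem:two} applies to $F_{\vec p}/(F_{\vec p}+tG_{\vec r})$ on $\cS^\circ$. Thus $\ln F_{\vec p}(\vec w)-\vec w\T\vec c$ is quasi-affine on $\cS^\circ$ for $\vec c=\ln\vec r$, and by density for all $\vec c\in\RR^m$. Given a segment, choose $\vec c$ so that this function has equal values at the two ends. Then it is constant on the segment. Hence $\ln F_{\vec p}$ is affine on $\cS^\circ$, and by continuity on $\cS$. Since $F_{\vec p}(\vec e_i)=p_i$, we get $F_{\vec p}=G_{\vec p}$, and the mixture is $\geo$.
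\end{proof}

\begin{example}
The theorem fails for two models. Let $\vec w=(t,1-t)\T$ and $F_{\vec p}:=(t\sqrt{p_1}+(1-t)\sqrt{p_2})^2$, which is log-concave in $t$. We have $Z=1-ct(1-t)$ with $c=2-2\sum_x\sqrt{p_1(x)p_2(x)}\in[0,2)$, and $ZZ''-(Z')^2=c(2-c)+2c^2t(1-t)\geq0$. So $Z$ is log-convex, and this local mixture is faithful and convex.
\end{example}

\section{Root Mixtures and Code Length Bounds}\label{sec:root}

\paragraph{Root Mixtures are Nice.}
By Theorem~\ref{thm:unique} we have to give up locality if we want to improve on $\geo$. The condition $|\nabla\ell|^2\leq a\ell$ suggests how. It says that $\sqrt\ell$ is Lipschitz with constant $\sqrt a/2$, so we should interpolate square roots of code lengths.

\begin{definition}
Let $\vec z(x):=\bigl(\sqrt{\ell(x,p_i)}\bigr)_{1\leq i\leq m}$. For $\vec w\in\RR^m$ the \emph{root mixture} is
\[
 \rt(x;\vec w,\mat P):=2^{-(\vec w\T\vec z(x)-\lambda)^2},
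\]
where $\lambda<\min_y\vec w\T\vec z(y)$ is chosen so that the probabilities sum to $1$.
\end{definition}

As $\lambda$ runs from $-\infty$ to $\min_y\vec w\T\vec z(y)$, the sum grows with positive derivative from $0$ to a value above $1$. So $\lambda$ exists, is unique and depends smoothly on $\vec w$. For two letters there is a variant in closed form. It differs from the PAQ mixer on $\cS$ only in that $\psi$ replaces the logistic function.

\begin{definition}
Let $\psi(y):=2^{-(1-y)^2}$ for $y\leq0$ and $\psi(y):=1-\psi(-y)$ for $y>0$. For $N=2$ let $y_i:=\psi^{-1}(p_i(1))$, let $\bar y$ be the mean of $y_1,\dots,y_m$, and set
\[
 \rt_2(1;\vec w,\mat P):=\psi\bigl(\bar y+\vec w\T(\vec y-\bar y\vec 1)\bigr).
\]
On $\cS$ this equals $\psi(\vec w\T\vec y)$.
\end{definition}

\begin{lemma}\label{lem:root}
For every alphabet $\rt$ is $4mB$-nice on every non-empty compact convex $\W\subset\RR^m$. It is faithful on $\cS$.
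\end{lemma}

\begin{lemma}\label{lem:root2}
For $N=2$ and $B>1$ the mixture $\rt_2$ is $4\bar m(\sqrt B-1)^2$-nice and faithful on $\cS$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
At $\vec w=\vec e_i$ we have $\lambda=0$, which gives faithfulness. Write $u_x:=\vec w\T\vec z(x)-\lambda>0$, $\gamma:=\ln2$ and $q_x:=e^{-\gamma u_x^2}$. The code length of $x$ is $u_x^2$.

For convexity let $\vec w$ move along a line at constant speed, and denote derivatives by primes. Then $u_x''=-\lambda''$ for all $x$. Put $h_x:=u_xu_x'$ and $V:=\sum_xq_xh_x^2$. Differentiating $\sum_xq_x=1$ once and twice yields
\begin{equation}\label{eq:deriv}
 \sum_xq_xh_x=0\qquad\text{and}\qquad-\lambda''\sum_xq_xu_x=2\gamma V-\sum_xq_x(u_x')^2 .
\end{equation}
By the first identity and the Cauchy--Schwarz inequality,
\[
 q_x^2h_x^2=\Bigl(\sum_{y\neq x}q_yh_y\Bigr)^2\leq(1-q_x)(V-q_xh_x^2),\qquad\text{i.e.}\qquad q_xh_x^2\leq(1-q_x)V .
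\]
Together with $\gamma u_x^2=-\ln q_x\geq1-q_x$ this gives
\[
 \sum_xq_x(u_x')^2\leq\gamma\sum_x\frac{q_xh_x^2}{1-q_x}=\gamma V+\gamma\sum_xq_x\cdot\frac{q_xh_x^2}{1-q_x}\leq2\gamma V .
\]
So $u_x''=-\lambda''\geq0$ by \eqref{eq:deriv}. As $u_x$ is positive and convex, $u_x^2$ is convex.

For the gradient we use the first identity of \eqref{eq:deriv} in direction $\vec e_i$. It shows that $\partial\lambda/\partial w_i$ is an average of the numbers $z_i(y)\in(0,\sqrt B\,]$, with weights proportional to $q_yu_y$. Hence $|\partial u_x/\partial w_i|\leq\sqrt B$, and $|\nabla u_x^2|^2=4u_x^2|\nabla u_x|^2\leq4mB\,u_x^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root2}]
Faithfulness is clear. Let $\varphi:=-\log\psi$. The two code lengths are $\varphi(\pm y)$ with $y=\bar y+\vec w\T(\vec y-\bar y\vec 1)$. The density $\psi'(y)=2\ln2\cdot(1+|y|)\,2^{-(1+|y|)^2}$ is log-concave, since its logarithm is a concave and, by $2\ln2>1$, decreasing function of $|y|$. The distribution function of a log-concave density is log-concave \cite{bb05}, so $\varphi$ is convex.

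For $y\leq0$ we have $\varphi'(y)^2=4\varphi(y)$. For $y>0$ put $q:=\psi(-y)<1/2$. Since $\psi'$ is even,
\[
 \varphi'(y)^2=\frac{q^2}{(1-q)^2}\,\varphi'(-y)^2=\frac{4q^2\log(1/q)}{(1-q)^2}\leq4\log\frac1{1-q}=4\varphi(y).
\]
Here we used $-q^2\ln q\leq-(1-q)^2\ln(1-q)$ for $q\leq1/2$, see \cite[Lemma 4.4]{mattern13}. It remains to bound $|\vec y-\bar y\vec 1|^2$. Over $\cP_\eps$ we have $|y_i|\leq\sqrt B-1$. A convex function on this cube is largest at a corner. At a corner with $k$ positive entries the value is $4k(m-k)(\sqrt B-1)^2/m\leq\bar m(\sqrt B-1)^2$.
\end{proof}

\paragraph{Upper Bounds on the Code Length.}
Since $|\cS|^2=2$, the two lemmas and Theorem~\ref{thm:mattern} give the following result. Table~\ref{tab} compares it with the earlier bounds.

\begin{theorem}\label{thm:upper}
Let $\W=\cS$, $b>1$ and $\alpha=(1-1/b)/(2mB)$. For every $\vec w_1\in\cS$, every input and all integers $1=t_1<\dots<t_{s+1}=n+1$,
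\[
 L_\alpha(\rt)\leq b\sum_{j=1}^s\ell^*(t_j,t_{j+1}-1,\rt)+\frac{2b^2}{b-1}\,mB\,s .
\]
The bound remains true with $\best$ in place of $\rt$ on the right. For $N=2$ and $B>1$ the same holds for $\rt_2$, with $mB$ replaced by $\bar m(\sqrt B-1)^2$ in the step size and in the bound.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The value of $a|\W|^2$, which is the penalty per segment for $b=2$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
mixture & alphabet & $a|\W|^2$ & reference\\
\midrule
$\lin$ & any & $17m4^B/(4B)$ & \cite[Table 1]{mattern13}\\
$\geo$ & any & $7mB^2/5$ & \cite[Table 1]{mattern13}\\
$\rt$ & any & $8mB$ & Lemma~\ref{lem:root}\\
$\rt_2$ & binary & $8\bar m(\sqrt B-1)^2$ & Lemma~\ref{lem:root2}\\
\midrule
any faithful & fixed, $B\to\infty$ & $\geq(8-o(1))\,\bar mB$ & Theorem~\ref{thm:lower}\\
any faithful & binary & $\geq8\bar m(\sqrt B-1)^2$ & Theorem~\ref{thm:lower}\\
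\bottomrule
\end{tabular}
\end{table}

\section{Optimality of Root Mixtures}\label{sec:lower}

\paragraph{No Mixture is Nicer.}
The first lower bound holds for weight spaces of any shape and dimension. Its last step, an average over balanced splits, is familiar from margin bounds for linear classifiers \cite{vapnik}.

\begin{theorem}\label{thm:lower}
Let $B\geq\beta:=\log(2N-2)$. Every faithful $a$-nice mixture satisfies
\[
 a|\W|^2\geq2\bar m\bigl(2\sqrt B-1-\sqrt\beta\bigr)^2 .
\]
In particular, for $N=2$ and $B>1$ the minimum of $a|\W|^2$ is exactly $8\bar m(\sqrt B-1)^2$, and $\rt_2$ attains it.
\end{theorem}
\begin{proof}
Let $\A$ be a set of $k=\lfloor m/2\rfloor$ models. Let $\vec u$ be the mean of the $\vec v_i$ with $i\in\A$, and $\vec u'$ the mean of the others. Let the models in $\A$ give probability $\eps$ to every letter except $1$, and let the others give probability $\eps$ to every letter except $2$. By Observation~\ref{obs:agree} the mixture equals the first of these distributions at $\vec u$ and the second at $\vec u'$.

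On the segment from $\vec u$ to $\vec u'$ the probability of letter $1$ goes from $1-(N-1)\eps\geq1/2$ to $\eps\leq1/2$. Let $\vec w$ be a point where it is $1/2$. There some other letter has code length at most $\beta$, whereas it has code length $B$ at $\vec u$. Letter $1$ has code length $1$ at $\vec w$ and $B$ at $\vec u'$. Square roots of code lengths are $(\sqrt a/2)$-Lipschitz, so
\begin{equation}\label{eq:far}
 \frac{\sqrt a}2\,|\vec u-\vec u'|=\frac{\sqrt a}2\bigl(|\vec u-\vec w|+|\vec w-\vec u'|\bigr)\geq(\sqrt B-\sqrt\beta)+(\sqrt B-1).
\end{equation}
Write $\vec u-\vec u'=\sum_id_i\vec v_i$, where $d_i=1/k$ on $\A$ and $d_i=-1/(m-k)$ elsewhere. Then $\sum_id_i=0$ and $\sum_id_i^2=4/\bar m$. If $\A$ is uniformly random, symmetry gives $\mathbb E[d_id_j]=-4/(\bar m\,m(m-1))$ for $i\neq j$. Therefore
\[
 \mathbb E\,|\vec u-\vec u'|^2=-\sum_{i<j}\mathbb E[d_id_j]\,|\vec v_i-\vec v_j|^2\leq\frac{2|\W|^2}{\bar m}.
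\]
We square \eqref{eq:far} and take expectations to obtain the bound. For $N=2$ we have $\beta=1$, and Lemma~\ref{lem:root2} gives equality.
\end{proof}

\begin{remark}
For a fixed alphabet and $B\to\infty$, the mixture $\rt$ is thus optimal up to a factor of $m/\bar m+o(1)$. The quotient $m/\bar m$ is $1$ for even $m$ and $m^2/(m^2-1)$ for odd $m$. The theorem also shows that no faithful mixture satisfies the gradient condition with one constant on all of $\cP_+$.
\end{remark}

\paragraph{Lower Bounds on the Code Length.}
So far we have optimized a constant in an upper bound. A finer analysis, or a step size outside the range of Theorem~\ref{thm:mattern}, might conceivably let another mixture catch up. We now rule this out for a binary alphabet, the case of PAQ. Let $\W=\cS$ and $\vec w_1=\vec 1/m$, and define the best achievable penalty
\[
 C_b(\mix):=\inf_{\alpha>0}\ \sup_{\text{inputs}}\ \bigl[L_\alpha(\mix)-b\cdot\ell^*(1,n,\best)\bigr],
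\]
where the inputs have arbitrary length $n$. A mixture on $\cS$ is \emph{symmetric} if it does not change when models and weights are permuted together. The four mixtures named in Table~\ref{tab} are symmetric.

\begin{theorem}\label{thm:actual}
There is an absolute constant $c>0$ such that the following holds for $N=2$, $B\geq4$ and $1<b\leq3/2$.
\begin{enumerate}
\item If $\mix$ is symmetric, convex, differentiable and faithful on $\cS$, then $C_b(\mix)\geq c\,mB/(b-1)$. For $\rt$ and $\rt_2$ we have $C_b\leq4.5\,mB/(b-1)$.
\item If $m\geq3$, then $C_b(\lin)$ and $C_b(\geo)$ are at least $c\,mB^2/(b-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bounds put $\delta:=b-1$ and fix a step size $\alpha$ for which the supremum $C$ is finite. We show that $C$ is at least of order $1/\alpha$, and then that $\alpha$ must be small.

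\emph{Two groups of models.} Let $\A$ be a set of $k$ models, $0<k<m$. Let $\vec w(t)$ spread the weight $t$ evenly over $\A$ and the weight $1-t$ evenly over the rest, so that $\vec w_1=\vec w(k/m)$. Put $\mu:=k(m-k)/m=1/|\vec w'(t)|^2$ and $h:=\alpha\mu$. Suppose that the models agree within each group, and let $\phi(t)$ be the code length of the current letter at $\vec w(t)$. By symmetry the part of the gradient orthogonal to $\vec 1$ is $\mu\phi'(t)\vec w'(t)$. The projection onto $\cS$ ignores multiples of $\vec 1$ and preserves equality of coordinates. Hence OGD replaces $t$ by $t-h\phi'(t)$, clipped to $[0,1]$. We use two kinds of steps.

In a \emph{mild} step the models in $\A$ give the current letter probability $3/4$ and the others give it $1/4$. Let $\chi(t)$ be the code length of the other letter. By convexity $\chi'(0)\leq\log3\leq\chi'(1)$. From $2^{-\phi}+2^{-\chi}=1$ we get $\phi'(0)=-3\chi'(0)$ and $\phi'(1)=-\chi'(1)/3$. As $\phi$ is convex,
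\begin{equation}\label{eq:mild}
 1/2\leq-\phi'(t)\leq5\qquad\text{for }0\leq t\leq1 .
\end{equation}

A \emph{hard} step is taken at $t=1$. The models in $\A$ give the current letter probability $\eps$ and the others give it $1-\eps$. The step costs $B$ bits, and by convexity $\phi'(1)\geq\sigma:=B-1$. For $\lin$ we have $\phi'(1)=(2^B-2)\log e\geq B^2$, and we use $\sigma:=B^2$ instead.

\emph{Small steps learn slowly.} Let $k=1$, so that we start at $t\leq1/2$, and take mild steps as long as $t\leq0.6$. By \eqref{eq:mild} and $h\leq\alpha$ there are at least $1/(50\alpha)$ of them. Convexity of $\chi$ gives $2^{-\chi(t)}\geq\frac34\cdot3^{-t}$. So each step costs at least $-\log(1-\frac34\cdot3^{-0.6})>0.708$ bits, whereas $b\log(4/3)<0.623$. Thus
\begin{equation}\label{eq:slow}
 C\geq1/(625\,\alpha).
\end{equation}

\emph{Large steps overshoot.} Let $k=\lfloor m/2\rfloor$, so that $\mu\geq2m/9$. Finitely many mild steps lead to $t=1$. If $h\sigma\geq1$, then a hard step leads to $t=0$, and a hard step with the groups exchanged leads back. This pair costs OGD $2B$ bits and every model at most $B+1$ bits. Since $2B>b(B+1)$, repeating it contradicts $C<\infty$. Therefore
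\begin{equation}\label{eq:small}
 h\sigma<1 .
\end{equation}
Now consider a cycle which starts at $t=1$, takes one hard step and then takes mild steps until $t=1$ again. Let $D=D_1>\dots>D_J>D_{J+1}=0$ be the successive values of $1-t$ after the hard step. We have $D\geq h\sigma$, and \eqref{eq:mild} gives $J\leq2D/h+1$ and $D_j-D_{j+1}\leq5h$. In one cycle a model in $\A$ spends at most $B+J/2\leq3D/h$ bits, because $B+1/2\leq2\sigma\leq2D/h$. By \eqref{eq:mild}, OGD exceeds the code length of that model by at least
\[
 \sum_{j=1}^J\frac{D_j}2\geq\frac1{10h}\sum_{j=1}^JD_j(D_j-D_{j+1})\geq\frac{D^2}{20h}
\]
bits. We can repeat the cycle, so $C<\infty$ requires $D^2/(20h)\leq3\delta D/h$. Hence $\alpha\mu\sigma\leq D\leq60\delta$. With \eqref{eq:slow} we obtain $C\geq\mu\sigma/(37500\,\delta)$. This proves Item~1 and the claim on $\lin$.

\emph{The geometric mixture.} Let $l:=\lfloor(m-1)/2\rfloor\geq m/4$ and $M:=(B-1)/5$. In every step let the log-odds $y_i:=\log(p_i(1)/p_i(2))$ be $M$ for $l$ models, $-M$ for $l$ other models and $0$ for the remaining one or two. The log-odds of $\geo$ are $y=\vec w\T\vec y$, which is $0$ at the start. We always code a letter whose mixture probability $1-q$ is at most $1/2$. This costs $\log(1+2^{|y|})\geq1+|y|/2$ bits.

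Before projection the step adds $\pm\alpha q\vec y$ to $\vec w$. It changes $y$ by $\eta q$, where $\eta:=\alpha|\vec y|^2=2l\alpha M^2$, and for $y\neq0$ the change has the opposite sign of $y$. By \eqref{eq:small} we have $\alpha M<1/(5\mu)<1/m$. It follows by induction that $|y|\leq\eta$, that $\vec w=\vec 1/m+y\,\vec y/|\vec y|^2$ lies in $\cS$, and that the projection never acts. Consecutive values of $y$ differ by at least $\eta/2$. So two consecutive steps cost at least $2+\eta/4$ bits, while a model with $y_i=0$ spends $2$ bits. Thus $C<\infty$ requires $\eta\leq8\delta$, and \eqref{eq:slow} gives $C\geq lM^2/(2500\,\delta)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For three or more models, convexity of the code length leaves exactly two faithful local mixtures, the linear and the geometric one. Outside this class the root mixtures attain the smallest possible constant in the code length bound for nice mixtures, exactly for two letters and asymptotically in general. By Theorems~\ref{thm:unique} and~\ref{thm:actual}, locality costs OGD a factor of order $B$ in the penalty, no matter how the score function and the step size are chosen.

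These are worst-case statements. Root and geometric mixtures agree at the vertices of $\cS$, but their best weight vectors can give different code lengths, and we have not compared them on real data. We also leave open the exact minimum of $a|\W|^2$ for $N\geq3$ and the classification of convex local mixtures of two models.

\begin{thebibliography}{99}\small

\bibitem{aw80} J.~Acz\'el and C.~Wagner. A characterization of weighted arithmetic means. \emph{SIAM J. Algebraic Discrete Methods} 1(3), 1980.

\bibitem{bb05} M.~Bagnoli and T.~Bergstrom. Log-concave probability and its applications. \emph{Economic Theory} 26(2), 2005.

\bibitem{cb99} N.~Cesa-Bianchi. Analysis of two gradient-based algorithms for on-line regression. \emph{J. Comput. System Sci.} 59(3), 1999.

\bibitem{genest} C.~Genest. A characterization theorem for externally Bayesian groups. \emph{Ann. Statist.} 12(3):1100--1105, 1984.

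\bibitem{gms} C.~Genest, K.~J. McConway and M.~J. Schervish. Characterization of externally Bayesian pooling operators. \emph{Ann. Statist.} 14(2):487--501, 1986.

\bibitem{gr13} T.~Gneiting and R.~Ranjan. Combining predictive distributions. arXiv:1106.1638.

\bibitem{hkw99} D.~P. Helmbold, J.~Kivinen and M.~K. Warmuth. Relative loss bounds for single neurons. \emph{IEEE Trans. Neural Networks} 10(6), 1999.

\bibitem{koliander} G.~Koliander, Y.~El-Laham, P.~M. Djuri\'c and F.~Hlawatsch. Fusion of probability density functions. \emph{Proc. IEEE}, 2022. arXiv:2202.11633.

\bibitem{mattern12} C.~Mattern. Mixing strategies in data compression. \emph{Data Compression Conference}, 2012. arXiv:1302.2839.

\bibitem{mattern13} C.~Mattern. Linear and geometric mixtures -- analysis. \emph{Data Compression Conference}, 2013. arXiv:1302.2820.

\bibitem{mattern16} C.~Mattern. \emph{On Statistical Data Compression}. Dissertation, TU Ilmenau, 2016.

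\bibitem{mcconway} K.~J. McConway. Marginalization and linear opinion pools. \emph{J. Amer. Statist. Assoc.} 76, 1981.

\bibitem{nr21} E.~Neyman and T.~Roughgarden. From proper scoring rules to max-min optimal forecast aggregation. arXiv:2102.07081.

\bibitem{nr22} E.~Neyman and T.~Roughgarden. No-regret learning with unbounded losses: the case of logarithmic pooling. arXiv:2202.11219.

\bibitem{softbayes} L.~Orseau, T.~Lattimore and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. arXiv:1901.02230.

\bibitem{vapnik} V.~N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{gln} J.~Veness, T.~Lattimore, D.~Budden, A.~Bhoopchand, C.~Mattern et al. Gated linear networks. arXiv:1910.01526.

\bibitem{cts} J.~Veness, K.~S. Ng, M.~Hutter and M.~Bowling. Context tree switching. \emph{Data Compression Conference}, 2012.

\end{thebibliography}
\end{document}
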